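# The minimax slope risk in a Poisson regression model with finitely many known error moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wada and Kurosawa [1] assume that the mean and variance of the measurement error are known, but their corrected naïve estimator also needs the moment generating functions of the explanatory variable $X$ and the error $U$. We determine how well the slope can be estimated from error moments alone. We allow all distributions with $\mathbf E e^{a|X|^p},\mathbf E e^{a|U|^p}\le L$ and $\operatorname{Var}X$ bounded below, and all coefficients in a bounded interval around zero. The constants of this class are subject to mild restrictions. If the mean, the variance and any fixed number of further error moments are known, the minimax mean squared error (MSE) has order $n^{-1}(\log n/\log\log n)^2$ for $p=1$, order $n^{-1}(\log n)^{2/p}$ for $1<p\le2$, and order $n^{-1}$ for $p>2$. The order is $n^{-1/2}$ if only the mean is known, and $n^{-1}$ if the error distribution is known. Thus finitely many moments suffice for uniform root-$n$ estimation in these classes exactly when the tails are lighter than normal.

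## 1 Introduction

When an explanatory variable is observed with error, a regression fitted to the observed values is biased. Removing the bias takes some information about the error. Its mean and variance are often available from a calibration study, while its whole distribution rarely is. In linear regression, these two moments are enough. In Poisson regression, the bias depends on entire moment generating functions, so it is not clear what a few moments are worth. This paper answers that question for the slope of a Poisson regression with one explanatory variable and a classical error.

Kukush et al. [2] compared the naïve, corrected score and structural quasi score estimators under normality. Guo and Li [3] extended the corrected score of Nakamura [4] to non-normal errors; their correction uses the moment generating function of the error. Wada and Kurosawa [1] derived the limit of the naïve estimator for general distributions and inverted it to obtain a consistent estimator. Their stated information about the error is its mean and variance, but the inversion requires distributional forms for both $X$ and $U$. Woolsey and Huang [5] constructed Poisson scores from two or four error moments, which reduce the bias but in general do not remove it. Evdokimov and Zeleneev [6] obtained root-$n$ estimators for general moment models when the error variance shrinks with $n$. Schennach and Hu [7] and Gassiat et al. [8] proved identification with an unknown error distribution in regressions with additive noise. Evdokimov and Zeleneev [9] pointed out that the error distribution is weakly identified when the slope is near zero. Yang and Wu [10] computed the minimax risk near such a singularity in a logistic model with normal variables and unknown variances. To our knowledge, the minimax rate under finitely many known error moments has not been determined for the Poisson model.

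In this study, both distributions are unknown, subject to $\mathbf E e^{a|X|^p},\mathbf E e^{a|U|^p}\le L$. The coefficients are bounded by $B$, and $\operatorname{Var}X\ge v>0$. We assume that $L$ is large enough, that $2B<a$ if $p=1$, and that $2av<1$ if $p=2$. We prove that the minimax MSE of the slope has the following orders.

| Known about $U$ | $p=1$ | $1<p\le2$ | $p>2$ |
|---|---|---|---|
| mean | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| first $m$ moments, $m\ge2$ fixed | $\dfrac1n\Big(\dfrac{\log n}{\log\log n}\Big)^2$ | $\dfrac{(\log n)^{2/p}}{n}$ | $\dfrac1n$ |
| distribution | $1/n$ | $1/n$ | $1/n$ |

The middle row is the main result, and the case $p=1$ contains both simulation designs of [1]. The distributional forms used in [1] can therefore be dropped at a logarithmic cost. For $p\le2$, no estimator avoids this cost, and further moments do not change its order. The cost comes from slopes that tend to zero logarithmically. These are statements about the uniform risk: at a fixed nonzero slope, our estimator has MSE $O(1/n)$. We do not treat the intercept or the computation of the estimator.

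In Section 2, we define the model and the minimax risk. In Section 3, we construct a minimum distance estimator and bound its MSE. In Section 4, we prove the matching lower bounds. In Section 5, we give examples.

## 2 Preliminary

In this section, we specify the parameter space and extend the equation satisfied by the naïve estimator.

### 2.1 Poisson regression models with known error moments

We observe $n$ independent copies of $(Y,W)$, where
$$
Y\mid X\sim Po(\Lambda),\qquad \Lambda=\exp(\beta_0+\beta_1X),\qquad W=X+U,
$$
and $U$ is independent of $(X,Y)$. The mean of $U$ is known, so we subtract it. Fix $p\ge1$ and $a,v,B,L>0$. Let $\Theta$ be the set of $\theta=(\beta_0,\beta_1,F_X,F_U)$ such that
$$
|\beta_0|,|\beta_1|\le B,\quad \mathbf EU=0,\quad \operatorname{Var}X\ge v,\quad \mathbf Ee^{a|X|^p}\le L,\quad \mathbf Ee^{a|U|^p}\le L .
$$
We use two conditions on the constants.

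- **(A1)** If $p=1$, then $2B<a$.
- **(A2)** $L\ge L_0(p,a,v)$, where $L_0$ is chosen in Section 4. If $p=2$, then also $2av<1$.

Condition (A1) gives the statistics below finite variances. Condition (A2) is used only for the lower bounds. For $p=2$, it allows $X$ to be normal.

Put $\mu_m(\theta)=(\mathbf EU,\dots,\mathbf EU^m)$ for finite $m$, and $\mu_\infty(\theta)=F_U$. Define
$$
R_{n,m}=\inf_{\hat\beta_1}\sup_{\theta\in\Theta}\mathbf E_\theta(\hat\beta_1-\beta_1)^2 ,
$$
where $\hat\beta_1$ may depend on the sample and on $\mu_m(\theta)$. For $S\ge3$, define the nondecreasing function
$$
\ell(S)=\begin{cases}S/\log S,&p=1,\\ S^{1/p},&1<p\le2,\\ 1,&p>2,\end{cases}
\qquad\text{and put}\qquad \ell_n=\ell(\log n).
$$
Throughout, $\log n\ge 3$. The letters $c,C$ denote positive constants that depend only on $(p,a,v,B,L)$, and in Section 4 also on $m$.

### 2.2 The naïve estimating equation

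Let $M_V$ and $K_V$ be the moment and cumulant generating functions of a variable $V$. For complex arguments, $K_V'$ means $M_V'/M_V$. Let $\mathcal M$ be the set of $M_V$ with $\mathbf Ee^{a|V|^p}\le L$. If $p=1$, then $|M(t)|\le L$ for $M\in\mathcal M$ and $|\operatorname{Re}t|\le a$. If $p>1$, then $M$ is entire, and Young's inequality gives
$$
|M(t)|\le L\exp(C|t|^q),\qquad q=p/(p-1).
$$

With $H(t)=\mathbf E e^{tX-\Lambda}$, conditioning on $X$ gives
$$
\begin{aligned}
A_0(t)&:=\mathbf E[e^{tW}]=M_X(t)M_U(t),\\
A_1(t)&:=\mathbf E[Ye^{tW}]=e^{\beta_0}M_X(t+\beta_1)M_U(t),\\
P_y(t)&:=y!\,\mathbf E[1\{Y=y\}e^{tW}]=e^{y\beta_0}H(t+y\beta_1)M_U(t).
\end{aligned}\tag{1}
$$
Hence the error distribution cancels from
$$
\Delta(t):=\frac{A_1'(t)}{A_1(t)}-\frac{A_0'(t)}{A_0(t)}=K_X'(t+\beta_1)-K_X'(t).\tag{2}
$$
At $t=0$, this gives the equation $K_W'(b_1)=K_X'(\beta_1)$ of [1] for the limit $b_1$ of the naïve slope. In [1], the equation is solved with the help of a model for $K_X$. We instead use (2) at complex $t$.

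## 3 A minimum distance estimator

In this section, we assume (A1), define the estimator, and show that two parameters with close transforms (1) have close slopes.

### 3.1 Definition of the estimator

We choose domains and a weight as follows.

- If $p=1$, put $\gamma=\min\{1,(a-2B)/10\}$, $\Omega_k=\{|\operatorname{Re}t|\le k\gamma\}$ and $\omega(t)=1+|t|$.
- If $p>1$, put $\gamma=1$, $\Omega_k=\mathbb C$ and $\omega(t)=\exp\{C_1(1+|t|^q)\}$, with a large constant $C_1$.

Let $\Omega'$ be the set of complex points within distance $\gamma$ of $[-B,B]$. For $\mathbf A_\theta=(A_0,A_1,P_0,P_1,P_2)$, define
$$
\|\mathbf A\|=\sum_{j=0}^1\sup_{\Omega_3}\frac{|A_j|}{\omega}+\sum_{y=0}^2\sup_{\Omega'}|P_y| ,
\qquad d(\theta,\tilde\theta)=\|\mathbf A_\theta-\mathbf A_{\tilde\theta}\| .
$$
Let $\hat{\mathbf A}$ be the vector of the corresponding sample means. Then
$$
\mathbf E_\theta\|\hat{\mathbf A}-\mathbf A_\theta\|^2\le C/n.\tag{3}
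$$
To see this, cover $\Omega_3$ and $\Omega'$ by discs of radius $\gamma/2$ with $\gamma/2$-separated centres $t_k$ in these sets. The squared supremum of an analytic function on such a disc is at most $C$ times the integral of its squared modulus over the doubled disc. If $p=1$, the variances of the sample means on the doubled discs are at most $C/n$, because $2B+8\gamma<a$. Moreover, $\sum_k\omega(t_k)^{-2}<\infty$. If $p>1$, the variances are at most $Cn^{-1}\exp(C|t|^q)$, and the weighted sum converges for large $C_1$. Summing over the discs proves (3).

The functions $A_j/\omega$ vanish at infinity, so the set of all $\mathbf A_\theta$ is separable. Among the parameters with the given value of $\mu_m$, choose a $d$-dense sequence $\theta_1,\theta_2,\dots$. Let $\hat\theta$ be the first term for which $\|\hat{\mathbf A}-\mathbf A_{\theta_k}\|$ is within $n^{-1/2}$ of its infimum over $k$. We denote its slope by $\hat\beta_1^{(MD)}$. The triangle inequality and (3) give
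$$
\mathbf E_\theta\, d(\hat\theta,\theta)^2\le C/n.\tag{4}
$$
As in Donoho and Liu [11], it remains to bound a modulus of continuity. In Sections 3.2 and 3.3, we take $\theta,\tilde\theta\in\Theta$ with $d(\theta,\tilde\theta)\le\delta$. We write $\beta,\tilde\beta$ for their slopes and put $b=\max(|\beta|,|\tilde\beta|)$.

### 3.2 Slopes away from zero

**Lemma 1.** *We have $b\,|\beta-\tilde\beta|\le C\delta$. If $F_U=\tilde F_U$, then $|\beta-\tilde\beta|\le C\delta$.*

*Proof.* Let $(X',\Lambda')$ be an independent copy of $(X,\Lambda)$. The tail bound gives a constant $x_0$ such that
$$
\Pr(|X|\le x_0)\ge\tfrac12,\qquad \mathbf E[(X-X')^2;\,|X|,|X'|\le x_0]\ge v .
$$
Therefore, on $[-2B,2B]$ we have $c\le H\le C$ and
$$
(\log H)''(t)=\frac{\mathbf E[(X-X')^2e^{t(X+X')-\Lambda-\Lambda'}]}{2H(t)^2}\ge c .
$$
Also $1\le M_U\le C$ on $[-B,B]$. By (1), for $t\in[-B,B]$,
$$
\psi(t):=\log\frac{P_1(t)P_1(0)}{P_0(t)P_2(0)}=\int_\beta^t\!\int_0^\beta(\log H)''(s+u)\,du\,ds .
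$$
The four factors in the ratio are bounded below, so $|\psi-\tilde\psi|\le C\delta$. Since $\tilde\psi(\tilde\beta)=0$, we obtain $c|\beta||\beta-\tilde\beta|\le|\psi(\tilde\beta)|\le C\delta$. Exchanging $\theta$ and $\tilde\theta$ proves the first claim.

For the second claim, note that
$$
(\log H)'=P_0'/P_0-K_U',\qquad (\log H)'(\beta)=P_1'(0)/P_1(0).
$$
If $F_U=\tilde F_U$, Cauchy's estimate shows that both $(\log H)'(\beta)$ and $(\log H)'(\tilde\beta)$ are within $C\delta$ of $(\log\tilde H)'(\tilde\beta)$. The bound $(\log H)''\ge c$ finishes the proof. ∎

### 3.3 Slopes near zero

We will recover $\beta\operatorname{Var}X$ by integrating $\Delta$ along a line in the complex plane. The line must avoid the zeros of $M_X$ and $M_U$. Choose $r_0>0$ so that $|M(t)-1|\le1/2$ for all $M\in\mathcal M$ and $|t|\le3r_0$. The next lemma is a standard minimum modulus estimate (compare Levin [12]).

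**Lemma 2.** *Put $\Phi(R)=Ce^{CR}$ if $p=1$ and $\Phi(R)=CR^q$ if $p>1$, with $C$ large enough. For $M\in\mathcal M$ and $R\ge r_0$, there are at most $\Phi(R)$ points $z_j$ such that*
$$
\log|M(t)|\ge-\Phi(R)-\sum_j\log^+\frac{R}{|t-z_j|}\qquad(t\in\Omega_2,\ |t|\le3R).
$$

*Proof.* Let $F$ be analytic in the unit disc, with $F(0)=1$ and $|F|\le e^Q$. Let $1/2\le\rho<1$ and $\rho'=(1+\rho)/2$. By Jensen's formula, $F$ has at most $2Q/(1-\rho)$ zeros $w_j$ in $|w|<\rho'$. Divide $F$ by the factors $\rho'(w-w_j)/(\rho'^2-\bar w_jw)$. The quotient $G$ has no zeros in this disc, and it satisfies $|G|\le e^Q$ and $|G(0)|\ge1$. Harnack's inequality for $Q-\log|G|$ gives
$$
\log|F(w)|\ge-\frac{4Q}{1-\rho}+\sum_j\log\frac{|w-w_j|}{2}\qquad(|w|\le\rho).
$$

If $p>1$, apply this with $w=t/(6R)$, $\rho=1/2$ and $Q=CR^q$.

If $p=1$, use the map $w=\tan(\pi t/(4a))$ from $|\operatorname{Re}t|<a$ onto the unit disc, and take $Q=\log L$. The region in the statement is mapped into $|w|\le\rho$ with $1-\rho=ce^{-CR}$. The inverse map has derivative at most $C/(1-\rho)$ on $|w|\le\rho'$. Thus $|w-w_j|\ge c(1-\rho)|t-z_j|$, where $z_j$ is the preimage of $w_j$, and the claim follows. ∎

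**Lemma 3.** *Let $p\le2$, and let $c_0$ be a sufficiently small constant. Let $S\ge3$ and $0<b\le c_0/\ell(S)$. For any four functions in $\mathcal M$, there is $\vartheta\in[0,1]$ with the following property. For $0\le s\le S$, the set*
$$
\mathcal T_s=\{t:\ |t-x(i+\vartheta)|\le2b\text{ for some real }x\text{ with }|x|\le bs\}
$$
*lies in $\Omega_2$, and each of the four functions satisfies $|M(t)|\ge\frac12e^{-s/2}$ on $\mathcal T_s$.*

*Proof.* Put $T=bS$. Put $\vartheta_0=\gamma/(1+T)$ if $p=1$, and $\vartheta_0=1$ otherwise. Draw $\vartheta$ uniformly from $[0,\vartheta_0]$. For small $c_0$, we have $\mathcal T_S\subset\Omega_2$. The points of $\mathcal T_s$ that correspond to $|x|\le r_0$ satisfy $|M(t)|\ge1/2$.

Now fix one function $M$ and one $R\in\{2r_0,4r_0,8r_0,\dots\}$ with $R<2T$. Let $d_j$ be the distance from the point $z_j$ of Lemma 2 to
$$
I_R=\{x(i+\vartheta):R/2\le|x|\le R\}.
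$$
If $d_j\le\rho\le R/4$, then $|\operatorname{Im}z_j|\ge R/4$ and $|\operatorname{Re}z_j-\vartheta\operatorname{Im}z_j|\le2\rho$. Hence, for every $\rho>0$,
$$
\Pr(d_j\le\rho)\le\frac{16\rho}{R\vartheta_0},\qquad\text{and so}\qquad \mathbf E\log^+\frac{2R}{d_j}\le\frac{32}{\vartheta_0}.
$$
By the union bound and Markov's inequality, the conditions
$$
\min_jd_j>4b,\qquad \Phi(R)+\sum_j\log^+\frac{2R}{d_j}\le\frac{R}{4b}\tag{5}
$$
fail with probability at most $Cb\,\Phi(R)/(R\vartheta_0)$.

Sum this bound over $R$ and over the four functions. If $p>1$, the sum is at most
$$
CbT^{q-1}=C(bS^{1/p})^q\le Cc_0^q .
$$
If $p=1$, then $T\le c_0\log S$, and the sum is at most
$$
Cb(1+T)e^{CT}\le Cc_0S^{Cc_0-1}\log S\le Cc_0
$$
for small $c_0$. Thus some $\vartheta$ satisfies (5) in all cases.

For this $\vartheta$, let $|t-x(i+\vartheta)|\le2b$ with $R/2<|x|\le\min(R,bs)$. Then $|t-z_j|\ge d_j/2$, so Lemma 2 and (5) give $\log|M(t)|\ge-R/(4b)\ge-s/2$. ∎

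**Lemma 4.** *Let $c_0$ be a sufficiently small constant. Suppose that $\operatorname{Var}U=\operatorname{Var}\tilde U$, $0<\delta\le e^{-3}$ and $b\le c_0/\ell(\log(1/\delta))$. Then $|\beta-\tilde\beta|\le C\delta$.*

*Proof.* We may assume $b>0$. The constants $C$ in this proof do not depend on $c_0$. Since $\operatorname{Var}W=A_0''(0)-A_0'(0)^2$ and the error variances agree,
$$
|\operatorname{Var}X-\operatorname{Var}\tilde X|\le C\delta.\tag{6}
$$

*Case $p\le2$.* Put $S=\log(1/\delta)$, and apply Lemma 3 to $M_X,M_U,M_{\tilde X},M_{\tilde U}$. If $p>1$ and $s\le S$, then $(bs)^q\le c_0^qs$. Thus, for all $p\le2$, the four functions and $\omega$ are at most $Ce^{s/2}$ within distance $\gamma$ of $\mathcal T_s$. By Cauchy's estimates, on $\mathcal T_s$ we have
$$
|M^{(k)}|\le Ce^{s/2}\quad(k\le3),\qquad |A_j-\tilde A_j|+|A_j'-\tilde A_j'|\le C\delta e^{s/2}.
$$
Together with Lemma 3, this gives $|K_X'|\le Ce^s$ and $|K_X'''|\le Ce^{3s}$ on $\mathcal T_s$. The same bounds hold for $\tilde X$.

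Let $u=s(i+\vartheta)$ with $|s|\le S$, and let $t=b'(u-\frac12)$ with $b'\in[-b,b]$. The segment $[t-b,t+b]$ lies in $\mathcal T_{|s|}$. By (1), both $|A_j(t)|$ and $|\tilde A_j(t)|$ are at least $ce^{-|s|}$, and their derivatives are at most $Ce^{|s|}$ in modulus. The two expressions for $\Delta$ in (2) now give
$$
|\Delta(t)-\tilde\Delta(t)|\le C\delta e^{4|s|},\qquad |\Delta'(t)|\le Cb\,e^{3|s|}.\tag{7}
$$

We next use a contour formula of the type used by Nörlund [13] to solve difference equations. The function $K_X'(\beta z)$ is analytic on the parallelogram
$$
\{s(i+\vartheta)+x:\ |s|\le S,\ |x|\le\tfrac12\}.
$$
Integrate $K_X'(\beta z)\pi^2/\sin^2\pi z$ around its boundary. The only possible pole is $z=0$, with residue $\beta\operatorname{Var}X$. The two horizontal sides contribute $O(e^{S-2\pi S})=O(\delta)$. On the other two sides, $\sin^2\pi(u\pm\frac12)=\cos^2\pi u$. Therefore,
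$$
\beta\operatorname{Var}X=\frac{\pi}{2i}\int_{-S(i+\vartheta)}^{S(i+\vartheta)}\frac{\Delta(\beta(u-\frac12))}{\cos^2\pi u}\,du+O(\delta).\tag{8}
$$
The same formula holds for $\tilde\theta$. On the path of integration,
$$
|\cos\pi u|^2=\cos^2(\pi\vartheta s)+\sinh^2(\pi s)\ge ce^{2\pi|s|}.
$$
By (7),
$$
\big|\Delta(\beta(u-\tfrac12))-\tilde\Delta(\tilde\beta(u-\tfrac12))\big|\le C(\delta+b|\beta-\tilde\beta|)e^{4|s|}.
$$
Subtract the two versions of (8), and use $4<2\pi$ and (6). This gives
$$
v|\beta-\tilde\beta|\le C\delta+Cb|\beta-\tilde\beta| .
$$
The last term can be absorbed when $c_0$ is small.

*Case $p>2$.* Here $q<2$. As in [8], such light tails force $M_X$ to have complex zeros. Indeed, if $M_X$ has no zero in $|t|\le R$, the Borel–Carathéodory inequality gives
$$
v\le K_X''(0)\le C(1+R^q)/R^2 .
$$
So there is a constant $R_0\ge\max(2,r_0)$ such that $M_X$ and $M_{\tilde X}$ each have a zero in $|t|\le R_0$.

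Apply Lemma 2 with $R=R_0$. It involves a bounded number of points $z_j$. We can therefore choose a circle about the origin, with radius in $[R_0+1,2R_0]$, such that all four moment generating functions have modulus at least $c$ within a fixed distance of the circle. For small $c_0$, it follows that $|\Delta-\tilde\Delta|\le C\delta$ on the circle.

Let $J$ and $\tilde J$ count the zeros of $M_X$ and $M_{\tilde X}$ inside the circle. By Jensen's formula, $1\le J,\tilde J\le C$. The zeros of $M_X(t+\beta)$ inside the circle are those of $M_X$ shifted by $-\beta$. Thus
$$
\frac1{2\pi i}\oint t\,\Delta(t)\,dt=-J\beta,\qquad\text{and hence}\qquad |J\beta-\tilde J\tilde\beta|\le C\delta .
$$
If $J=\tilde J$, we are done. Otherwise, we may assume $b=|\beta|$. From $\Delta(0)=\beta\operatorname{Var}X+O(b^2)$ and (6), we get $|\beta-\tilde\beta|\le C(\delta+b^2)$. Then
$$
b\le|J-\tilde J|\,|\beta|\le|J\beta-\tilde J\tilde\beta|+\tilde J|\beta-\tilde\beta|\le C(\delta+b^2).
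$$
For small $c_0$, this gives $b\le C\delta$, and so $|\beta-\tilde\beta|\le C\delta$. ∎

### 3.4 MSE of the estimator

We apply the lemmas with $\tilde\theta=\hat\theta$ and $\delta=d(\hat\theta,\theta)+n^{-1/2}$. By (4), $\mathbf E\delta^2\le C/n$. Lemma 1 gives
$$
|\beta-\tilde\beta|^2\le C\delta,\qquad |\beta||\beta-\tilde\beta|\le C\delta .
$$
If $m=\infty$, it also gives $|\beta-\tilde\beta|\le C\delta$.

Now let $m\ge2$ and $|\beta|\le c_0/(2\ell_n)$. We claim that $|\beta-\tilde\beta|\le C\delta$. This is clear whenever $\delta$ is bounded below by a constant, so assume $\delta\le e^{-3}$. Put $S=\log(1/\delta)\le\log n$. If $b\le c_0/\ell(S)$, then Lemma 4 applies. Otherwise $b>2|\beta|$, so $|\beta-\tilde\beta|\ge b/2$. Lemma 1 then gives $\ell(S)^{-2}\le Ce^{-S}$. This bounds $S$ above, and hence bounds $\delta$ below. The claim follows.

Taking expectations, we obtain the following theorem.

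**Theorem 1.** *Assume (A1). For every $\theta\in\Theta$, the MSE of $\hat\beta_1^{(MD)}$ satisfies the following bounds.*

1. *For every $m\ge1$, it is at most $C\min\{n^{-1/2},\,1/(n\beta_1^2)\}$.*
2. *For $m\ge2$ and $|\beta_1|\le c_0/(2\ell_n)$, it is at most $C/n$. Hence, for $m\ge2$, it is at most $C\ell_n^2/n$ on all of $\Theta$.*
3. *For $m=\infty$, it is at most $C/n$.*

## 4 Lower bounds

In this section, we assume (A1) and (A2) and construct pairs of parameters that are hard to distinguish. Let $\mathrm{Hel}(\theta,\tilde\theta)$ be the $L^2$ distance between the square roots of the two densities of $(Y,W)$. We use Le Cam's two-point bound [14, Chapter 2]: if $\mu_m(\theta)=\mu_m(\tilde\theta)$ and $\mathrm{Hel}(\theta,\tilde\theta)^2\le1/(4n)$, then every estimator has MSE at least $(\beta_1-\tilde\beta_1)^2/8$ at one of the two parameters.

In Sections 4.1–4.3, we take $1\le p\le2$ and $2\le m<\infty$. The slopes will be of order $1/N$, where $N$ is a sufficiently large real number. Put
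$$
\Psi(N)=N\log N\quad(p=1),\qquad \Psi(N)=N^p\quad(1<p\le2).
$$
Fix $\sigma'>\sigma>\sqrt v$, depending only on $(p,a,v)$, with $2a\sigma'^2<1$ if $p=2$.

The construction has two steps. We first move variance between $X$ and $U$, which changes the slope but barely changes the data. We then restore the moments of $U$ by moving a periodic factor between $M_X$ and $M_U$.

### 4.1 A nearly normal density

The first step needs a density close to the normal one. The second needs a density that grows as slowly as possible off the real axis.

**Lemma 5.** *For large $N$, there are a positive even density $f=f_N$, which extends to an entire function, and a number $\kappa\ge1$ with the following properties.*

1. *$\int x^2f\to1$ as $N\to\infty$, and $\int e^{a|\sigma'x|^p}f(x)\,dx$ is bounded by a constant depending only on $(p,a,v)$.*
2. *The function $r(x)=f'(x)/f(x)+\kappa x$ satisfies $\int r^2e^{|x|}f\le CN^{-4}$.*
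3. *For each fixed $\Gamma$, we have $|f(x+iu)|\le e^{C_\Gamma\Psi(N)}f(x)$ for all real $x$ and $|u|\le\Gamma N$.*
4. *$f(x)\le C\exp(-N^{p-2}x^2/2)$.*

*Proof.* For $p=2$, take the standard normal density and $\kappa=1$.

Let $p<2$. Put $\alpha=1+a\sigma'^p$ and $\alpha'=e(8\alpha)^{1/p}$. Following the classical construction of Ingham [15], define
$$
g(z)=\prod_{j\ge1}\operatorname{sinc}(\alpha'j^{-1/p}z),\qquad \operatorname{sinc}z=\frac{\sin z}{z}.
$$
For real $x$, each factor with $j\le8\alpha|x|^p$ has modulus at most $1/e$. So $|g(x)|\le e^{1-8\alpha|x|^p}$. Also $|\operatorname{sinc}(x+iu)|\le\cosh u\le e^{\min(|u|,u^2)}$. Splitting the product at $j=N^p$ gives
$$
|g(x+iu)|\le e^{C_\Gamma\Psi(N)}\qquad(|u|\le\Gamma N).
$$
Moreover, $g$ is the characteristic function of $\xi=\alpha'\sum_jj^{-1/p}\xi_j$, where the $\xi_j$ are independent and uniform on $[-1,1]$. Since $\sum_jj^{-2/p}<\infty$, Hoeffding's inequality gives $\Pr(|\xi|>s)\le2e^{-cs^2}$.

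Put
$$
\chi(z)=g(z)\frac{\sin(z\log N)}{\pi z},\qquad h_0(x)=e^{-x^2/4},\qquad h=h_0*\chi .
$$
The function $h$ is entire, and it is real and even on the real line. Because $N\log N\le C\Psi(N)$,
$$
|h(x+iu)|\le e^{C_\Gamma\Psi(N)}\qquad(|u|\le\Gamma N).\tag{9}
$$
The Fourier transform of $\chi$ at $s$ is $\Pr(|s+\xi|\le\log N)$. Fourier inversion therefore gives
$$
|h-h_0|+|h'-h_0'|\le C\int(1+|s|)e^{-s^2}\Pr(|s+\xi|>\log N)\,ds\le Ce^{-c\log^2N}.
$$
The left side is also at most $C(\log N)e^{-4\alpha|x|^p}$. This follows from the convolution formula, the bound on $g$, and $|x|^p\le2|x-u|^p+2|u|^p$. The geometric mean of the two bounds gives
$$
|h-h_0|+|h'-h_0'|\le CN^{-2}e^{-2\alpha|x|^p}.\tag{10}
$$

Let $\varsigma=e^{-3\alpha N^p}$, and define
$$
f(z)=Z_N^{-1}\{h(z)^2+\varsigma\}\exp(-2\alpha N^{p-2}z^2),
$$
where $Z_N$ normalizes the integral over the real line. Since $|x|^p\le N^p+N^{p-2}x^2$,
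$$
\varsigma\exp(-2\alpha N^{p-2}x^2)\le e^{-\alpha N^p}e^{-2\alpha|x|^p}.\tag{11}
$$
By (10), (11) and dominated convergence, $Z_N\to\sqrt{2\pi}$, $f\le Ce^{-2\alpha|x|^p}$, and $f$ tends to the standard normal density. These constants depend only on $(p,a,v)$. This proves properties 1 and 4. Property 3 follows from (9) and $h(x)^2+\varsigma\ge e^{-3\alpha N^p}$.

Finally, take $\kappa=1+4\alpha N^{p-2}$. By the Cauchy–Schwarz inequality,
$$
r=\frac{h(2h'+xh)+\varsigma x}{h^2+\varsigma},\qquad r^2(h^2+\varsigma)\le(2h'+xh)^2+\varsigma x^2 .
$$
Since $2h_0'+xh_0=0$, property 2 follows from (10) and (11). ∎

We choose $L_0$ larger than both $e^{a(2\sqrt v)^p}$ and, when $p\le2$, twice the bound in property 1.

### 4.2 Moving variance between $X$ and $U$

Let $0<\varepsilon\le e^{-C_2\Psi(N)}$, where the large constant $C_2$ is fixed in Section 4.3. Let $V_1,V_2$ be independent with density $f$, and put $\tau=\sigma(2/\operatorname{Var}V_1)^{1/2}$. For $\phi$ between $\phi_0=\pi/4$ and $\phi_1=\pi/4+N^2\varepsilon$, define $\theta_\phi$ by
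$$
X=\tau V_1\cos\phi,\qquad U=\tau V_2\sin\phi,\qquad \beta_0=0,\qquad \beta_1(\phi)=\frac1{2N\cos^2\phi}.
$$
For large $N$, these parameters belong to $\Theta$, with tail constant $L/2$. Their slopes lie in $[1/N,2/N]$, and
$$
\beta_1(\phi_1)-\beta_1(\phi_0)\ge2N\varepsilon.\tag{12}
$$
If $f$ is normal, this is the path along which a linear regression is unidentified (Reiersøl [16]). We show that the Poisson model has very little Fisher information along it.

Introduce rotated coordinates by
$$
V_1=Z_1\cos\phi-Z_2\sin\phi,\qquad V_2=Z_1\sin\phi+Z_2\cos\phi .
$$
Then $W=\tau Z_1$ and $\log\Lambda=\tau(Z_1-Z_2\tan\phi)/(2N)$. The joint density of $(Y,Z_1,Z_2)$ is $Q=e^{-\Lambda}\Lambda^yf(v_1)f(v_2)/y!$, and
$$
\partial_\phi\log Q=v_1r(v_2)-v_2r(v_1)-\frac{\tau}{2N\cos^2\phi}\,z_2(y-\Lambda).\tag{13}
$$
The score of $(Y,W)$ is the conditional expectation of (13) given $(Y,Z_1)$. For fixed $N$, both $f$ and $f'$ have Gaussian decay, by properties 3 and 4 and Cauchy's estimate. This justifies differentiating under the integral and the integration by parts below.

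Put $r_*=r(V_2)\cos\phi-r(V_1)\sin\phi$. The identity $\int\partial_{z_2}\{(y-\Lambda)Q\}\,dz_2=0$ reads
$$
\kappa\,\mathbf E[Z_2(Y-\Lambda)\mid Y,Z_1]
=\mathbf E\Big[\frac{\tau\tan\phi}{2N}\{\Lambda-(Y-\Lambda)^2\}+(Y-\Lambda)r_*\ \Big|\ Y,Z_1\Big].
$$
Substitute this into the conditional expectation of (13), and apply Jensen's inequality. The Fisher information satisfies
$$
I(\phi)\le C\big\{\mathbf E\,r(V_1)^2+N^{-4}\mathbf E(\Lambda+2\Lambda^2)+N^{-2}\mathbf E[\Lambda r_*^2]\big\}\le CN^{-4}.
$$
The last step uses $\Lambda\le e^{C|V_1|/N}$ and properties 1 and 2. Therefore,
$$
\mathrm{Hel}(\theta_{\phi_0},\theta_{\phi_1})\le\frac12\int_{\phi_0}^{\phi_1}\sqrt{I(\phi)}\,d\phi\le C\varepsilon.\tag{14}
$$

### 4.3 Restoring the error moments

From now on, $X$, $U$ and $\beta=\beta_1(\phi_1)$ refer to $\theta_{\phi_1}$. Let $U_0$ be the error under $\theta_{\phi_0}$. These two errors are symmetric, have bounded moments of each order, and differ by a scale factor $1+O(N^2\varepsilon)$. Hence, near zero,
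$$
M_{U_0}(t)/M_U(t)=1+\sum_{k\ge1}e_kt^{2k},\qquad |e_k|\le CN^2\varepsilon\quad(k\le m).
$$
Solve the Vandermonde system
$$
\sum_{j=1}^m\varepsilon_jj^{2k}=(-1)^k(2k)!\,e_k\Big(\frac{\beta}{2\pi}\Big)^{2k},\qquad k=1,\dots,m.
$$
Since $\beta\le2/N$, its solution satisfies $|\varepsilon_j|\le C\varepsilon$. The function
$$
D(t)=\sum_{j=1}^m\varepsilon_j\{\cos(2\pi jt/\beta)-1\}
$$
has period $\beta$, vanishes at zero, and satisfies
$$
M_U(t)\{1+D(t)\}=M_{U_0}(t)+O(t^{2m+2}).\tag{15}
$$

For a real cosine polynomial $G(t)=\sum_{j=0}^{2m}g_j\cos(2\pi jt/\beta)$, define
$$
f_X^G(x)=\sum_jg_j\operatorname{Re}f_X(x+2\pi ij/\beta),
$$
and define $f_U^G$ in the same way. These functions are even and depend linearly on $G$. By properties 3 and 4, we may shift the contour of integration. Thus their Laplace transforms are $GM_X$ and $GM_U$. Property 3 also gives a constant $C_3\ge1$ such that, with $\zeta=\varepsilon e^{C_3\Psi(N)}$,
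$$
|f_X^D|\le\zeta f_X,\qquad |f_U^D|\le\zeta f_U,\qquad |f_X^{D^2}|\le\zeta^2f_X.\tag{16}
$$
Take $C_2=2C_3$. Then $\zeta^2\le\varepsilon$, so $\zeta$ is small for large $N$.

We now define two parameters with intercept $0$ and slope $\beta$, by giving the densities of the explanatory variable and the error:
$$
\theta':\ (f_X^{1-D^2},\,f_U),\qquad\qquad \tilde\theta:\ (f_X^{1-D},\,f_U^{1+D}).
$$
These are probability densities by (16) and $D(0)=0$. For large $N$, (16) and $\sigma^2>v$ show that $\tilde\theta\in\Theta$. By (15),
$$
\mu_m(\tilde\theta)=\mu_m(\theta_{\phi_0}).\tag{17}
$$
By (16) and the data processing inequality,
$$
\mathrm{Hel}(\theta_{\phi_1},\theta')\le\zeta^2\le\varepsilon.\tag{18}
$$

It remains to compare $\theta'$ and $\tilde\theta$. Since $D$ has period $\beta$, both parameters give
$$
\mathbf E[\Lambda^ke^{tW}]=M_X(t+k\beta)M_U(t)\{1-D(t)^2\},\qquad k=0,1,2,\dots.
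$$
This use of a periodic factor adapts Stieltjes' example of distinct distributions with the lognormal moments (see Heyde [17]). Let $\nu$ be the difference between the two laws of the explanatory variable and the error. By uniqueness of Fourier transforms,
$$
\int\Lambda^k1\{W\in E\}\,d\nu=0\qquad\text{for all }k\ge0\text{ and Borel sets }E.\tag{19}
$$
By (16), $|\nu|\le3\zeta\,F_X\otimes F_U$.

Equal moments do not imply equal distributions, so we need a quantitative bound. We use the moment matching argument for Poisson mixtures (compare Wu and Yang [18]). Let $J$ be a positive integer. For $y<J$, the function $e^{-\lambda}\lambda^y/y!$ differs from a polynomial of degree less than $J$ by at most $\lambda^J/(y!(J-y)!)$, for all $\lambda\ge0$. Also, $\Pr(Y\ge J\mid\Lambda)\le\Lambda^J/J!$. Let $\mathsf p'$ and $\tilde{\mathsf p}$ be the densities of $(Y,W)$ under $\theta'$ and $\tilde\theta$. The polynomial terms cancel by (19). Summing the remainders over $y$ gives
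$$
\|\mathsf p'-\tilde{\mathsf p}\|_1\le\frac{2^J}{J!}\int\Lambda^J\,d|\nu|\le3\zeta\,\frac{2^J}{J!}\,\mathbf E_{\theta_{\phi_1}}\Lambda^J .
$$
By property 4 and $\Lambda\le e^{C|V_1|/N}$,
$$
\mathbf E_{\theta_{\phi_1}}\Lambda^J\le CN\exp(C_4J^2N^{-p}).
$$
Choose $J=\lfloor N^p\log N/(2C_4)\rfloor$. For large $N$ we have $J\ge N$, so $J!\ge(N/e)^J$. Hence
$$
\|\mathsf p'-\tilde{\mathsf p}\|_1\le C\zeta N(2e/\sqrt N)^J\le\zeta\exp(-cN^p\log^2N).
$$
By (16), we also have $|\mathsf p'-\tilde{\mathsf p}|\le C\zeta(\mathsf p'+\tilde{\mathsf p})$ pointwise. Therefore,
$$
\mathrm{Hel}(\theta',\tilde\theta)^2\le\int\frac{(\mathsf p'-\tilde{\mathsf p})^2}{\mathsf p'+\tilde{\mathsf p}}
\le C\varepsilon^2\exp\{2C_3\Psi(N)-cN^p\log^2N\}\le\varepsilon^2\tag{20}
$$
for large $N$, because $\Psi(N)\le N^p\log N$.

### 4.4 The minimax MSE

Let $p\le2$ and $2\le m<\infty$. By (12), (14), (17), (18) and (20), there is a constant $N_0$ with the following property. For $N\ge N_0$ and $\varepsilon\le e^{-C_2\Psi(N)}$, the parameters $\theta_{\phi_0},\tilde\theta\in\Theta$ have the same first $m$ error moments. Their slopes lie in $[1/N,2/N]$ and differ by at least $2N\varepsilon$, while
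$$
\mathrm{Hel}(\theta_{\phi_0},\tilde\theta)\le C\varepsilon .
$$
Take $\varepsilon=c/\sqrt n$ with $c$ small. The restriction on $\varepsilon$ holds if $C_2\Psi(N)\le\frac12\log n$. This is the case whenever $N\le c_1\ell_n$, for a small constant $c_1$. The two-point bound then gives MSE at least $cN^2/n$. In particular, $N=c_1\ell_n$ gives $R_{n,m}\ge c\ell_n^2/n$ for large $n$.

The other lower bounds hold for every $p\ge1$ and are elementary. Let $\xi_1,\xi_2$ be independent and uniform on $\{-\sqrt v,\sqrt v\}$, and let $\beta_0=0$. With $X=\xi_1$ and $U=0$, the slopes $0$ and $c/\sqrt n$ show that $R_{n,m}\ge c/n$ for all $m$.

For $m=1$, compare the two parameters
$$
(X,U,\beta_1)=(\xi_1+\xi_2,\,0,\,b)\qquad\text{and}\qquad (X,U,\beta_1)=(\xi_1,\,\xi_2,\,2b).
$$
They give the same law of $W$, and the same law of $Y$ given $W=\pm2\sqrt v$. Given $W=0$, the first gives $Po(1)$ and the second gives an equal mixture of $Po(e^{\pm2b\sqrt v})$. Let $\lambda,\lambda'$ be independent draws from these two means. The $\chi^2$ divergence of the mixture from $Po(1)$ is
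$$
\mathbf Ee^{(\lambda-1)(\lambda'-1)}-1=(\mathbf E\lambda-1)^2+O(b^4)=O(b^4).
$$
Taking $b=cn^{-1/4}$ gives $R_{n,1}\ge cn^{-1/2}$.

Combining these bounds with Theorem 1, we obtain the main theorem.

**Theorem 2.** *Assume (A1) and (A2). As $n\to\infty$,*
$$
R_{n,1}\asymp n^{-1/2},\qquad R_{n,\infty}\asymp n^{-1},
$$
*and, for every fixed integer $m\ge2$,*
$$
R_{n,m}\asymp\begin{cases}n^{-1}(\log n/\log\log n)^2,&p=1,\\ n^{-1}(\log n)^{2/p},&1<p\le2,\\ n^{-1},&p>2.\end{cases}
$$
*Furthermore, let $p\le2$ and $2\le m<\infty$. Uniformly for $N_0\le N\le c_1\ell_n$, the minimax MSE over $\{\theta\in\Theta:1/N\le\beta_1\le2/N\}$ has order $N^2/n$.*

Theorems 1 and 2 also locate the difficulty when $p\le2$. For slopes larger than a suitable multiple of $1/\ell_n$, the order $1/(n\beta_1^2)$ is attained without the error variance, and finitely many moments do not improve it. For slopes below a small multiple of $1/\ell_n$, the error variance brings the MSE down to order $1/n$.

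## 5 Examples

In this section, we apply the theorems to three familiar settings.

**Example 1 (Gamma explanatory variable).** The simulations in [1] use a Gamma variable $X$ with shape $2$ and rate $1.2$, and $(\beta_0,\beta_1)=(0.2,0.3)$. The error is normal, or Gamma with the same rate. After the error is centred, all these designs belong to $\Theta$ with $p=1$, $a=1.1$, $B=0.5$, $v=1$ and large $L$.

By Theorem 1, $\hat\beta_1^{(MD)}$ has MSE $O(1/n)$ at each design, without using either distributional form. By Theorem 2, any estimator based on the data and a fixed number of error moments has maximum MSE at least $c\,n^{-1}(\log n/\log\log n)^2$ over this class. This applies to every version of the corrected naïve estimator in which $M_X$ and $M_U$ are estimated from that information. Condition (A1) restricts the slope more than the consistency result of [1], which allows any slope below the Gamma rate.

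**Example 2 (Nearly normal variables).** For $p=2$, the parameter $\theta_{\phi_0}$ is exactly the normal model of [2]. If $f_X$ is normal with variance $s^2$, then
$$
\operatorname{Re}f_X(x+2\pi ij/\beta)=\exp\Big(\frac{2\pi^2j^2}{\beta^2s^2}\Big)\cos\Big(\frac{2\pi jx}{\beta s^2}\Big)f_X(x).
$$
Thus the alternative $\tilde\theta$ multiplies each of two normal densities by an oscillating factor. With $\varepsilon=c/\sqrt n$, these factors are $1+O(n^{-1/4})$, uniformly in $x$. Departures from normality of this size are enough to force the MSE $(\log n)/n$.

**Example 3 (Bounded variables).** If $X$ and $U$ lie in a known bounded interval and $\operatorname{Var}X\ge v$, the model is contained in a class $\Theta$ with $p=3$. The error mean and variance then give MSE $O(1/n)$ uniformly over bounded coefficients, including the slope zero. If the interval contains $[-2\sqrt v,2\sqrt v]$, the last construction in Section 4.4 shows that the mean alone gives only the order $n^{-1/2}$.
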